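# Exact Learning without Symmetry: Markov Image Priors from a Fixed Incomplete Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to reconstruct from one fixed incomplete acquisition usually rests on a symmetry of the image distribution, and the theory of partial self-supervision leaves the null space of the forward operator undetermined. We show that the Markov property can replace the symmetry and can also determine the null-space component. Our priors are strictly positive Markov random fields of fixed range with bounded gray values, observed under Gaussian noise of known covariance. The interactions may vary with position, and no decay of correlations is assumed.

For gray values in $[0,1]$, lattice X-ray views that include both axes determine all such priors if and only if no null vector fits into an interaction patch. For range one, three views suffice at every image size. For finitely many gray values with conditional probabilities bounded below, a binned input scan and one suitable sharp view suffice to learn the prior in polynomial time, accurately enough to determine the posterior mean in every pixel. A bounded number of scalar measurements can replace the view.

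Sparse-view and limited-angle scans with a fixed undersampling factor need no supervision. For large $N$, $O(\log N)$ scans of $N$-pixel images give the interactions to any fixed accuracy, both in this discrete class and for uniformly Lipschitz interactions. In the discrete class, $N^{O(\log\log N)}$ scans give the posterior mean. The constants are large, and the results concern learnability rather than practical training.

## 1 Introduction

We consider a random image $X$ with $N$ pixels that is seen only through

$$Y_I=A_IX+\zeta_I,\qquad Y_S=A_SX+\zeta_S. \tag{1.1}$$

The input operator $A_I$ is used at deployment. The supervision operator $A_S$ is used only in training and may be absent. Both are the same for all images. We stack the two equations as $Y=AX+\zeta$ and call a realization of $Y$ a *scan*. The task is to learn the posterior mean $\mathbb E[X\mid Y_I]$, the target of supervised training, from independent scans.

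A typical example is computed tomography (CT) with a coarse production scan and a sharp but incomplete calibration scan. Even together, the two leave a large null space.

**Self-supervised reconstruction:** Adding a null vector to $X$ does not change the data, so some further assumption is needed. The literature, surveyed in [1], relies mainly on two. Either the operator varies between acquisitions [2], or the image distribution is invariant under a group [3, 4]. The sensing theorems of [5] identify low-dimensional models from generic operators. They also show that finitely many incomplete operators cannot identify arbitrary distributions.

Walder, Haltmeier, Neumann, Gruber and Hwang [6] introduced partial self-supervision with a fixed pair $(I,S)$ for indirect, noisy measurements. Their method, ELIPPS, uses a finite symmetry group to turn a masked loss into the full measurement loss. It needs an invariant distribution, and its supervision set must contain at least a fraction of all measurements equal to the reciprocal of the group order. It identifies the posterior mean only modulo the null space of the forward operator. The authors point out that clinical images have a preferred orientation, and they leave the null space open. We ask whether a fixed acquisition can determine the whole posterior mean without any symmetry.

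**Markov priors:** Markov random fields are the classical statistical image model [7]. They include total variation and other priors built from local filters. Their parameters have long been fitted to indirect data by maximum likelihood [8, 9], while consistency theory such as [10] presupposes identifiability.

With direct samples, these fields can be learned efficiently at any temperature [11, 12, 13]. For Ising models this extends to independently erased or flipped entries [14] and to access through low-order moments [15]. A fixed rank-deficient operator provides neither kind of data. The theory of coarse observations in [16] requires the observation process to separate all pairs of distributions, which also fails here. For fixed linear measurements, the closest results we know concern independent coordinates [17] and sparse covariance matrices [18].

**Main contributions:** We assume a strictly positive Markov prior of fixed range, a known bounded set of gray values, and known Gaussian noise. The quantitative results use uniform bounds on the interactions (Definition 2.1).

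(i) For continuous gray values, a null vector inside an interaction patch prevents identification of the posterior mean. For lattice views containing both axes, this is the only obstruction (Theorem 2.5, Corollary 3.1).

(ii) For finitely many gray values and a binned input, the prior is learnable in polynomial time from a supervision set whose size does not depend on $N$ (Theorem 2.7, Corollary 2.8). The learned prior gives the posterior mean uniformly over all pixels and observations. One sharp view also suffices, and for lattice views with $2\times2$ binning the exponent has the optimal order (Theorem 3.2).

(iii) For large images, sparse-view and limited-angle CT with a fixed undersampling factor learn the interactions to fixed accuracy from $O(\log N)$ of their own scans (Theorems 2.10 and 3.3). For periodic operators with decaying kernels and continuous gray values, the same holds for all ranges exactly when there is no finitely supported null vector (Corollary 2.11).

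The positive results share one mechanism. A linear functional of a bounded image is near its minimum only when the pixels that carry it take extreme values. We choose a measured functional that forces a collar around a patch to be dark, that is, zero. By the Markov property, the collar cuts the patch off from the rest of the image. The measurements then contain the patch plus an independent contribution from the exterior. The distribution of that contribution is visible in the scans where the patch is dark too.

Several ingredients are classical. Nearly black objects are determined by few measurements [19], identification from extreme events is used in econometrics [20], and recovering a Markov field from conditional probabilities at a fixed background goes back to [21, 11].

## 2 Learning from a Fixed Acquisition

### 2.1 Preliminaries

Let $\Lambda=\{1,\dots,n\}^2$ and $N=n^2$. Pixel distances are measured in the maximum norm. Fix $1\le r<n$. A *patch* is a square of $(r+1)^2$ pixels in $\Lambda$.

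The set $\mathbb A$ of gray values is either $[0,1]$ with Lebesgue measure or $\{0,\dots,q-1\}$ with counting measure, where $q\ge2$. For $B\subseteq\Lambda$, the image $x_B$ equals $x$ on $B$ and zero elsewhere. We identify images supported in $B$ with vectors in $\mathbb R^B$, and write $e_c$ for the unit image at pixel $c$.

**Definition 2.1 (Markov prior).** A continuous, strictly positive density $p$ on $\mathbb A^\Lambda$ is a *Markov prior of range $r$* if

$$\log p(x)=\sum_{Q\text{ patch}}\varphi_Q(x_Q).$$

For finitely many gray values, we write $p\in\mathcal D(q,r,\alpha)$ if $\mathbb P(X_j=a\mid X_{\Lambda\setminus\{j\}})\ge\alpha$ for all $j$ and $a$. For $\mathbb A=[0,1]$, we write $p\in\mathcal C(r,\beta)$ if $\log p$ is $\beta$-Lipschitz in each pixel.

The potentials $\varphi_Q$ are unknown and need not be related to each other. The constants $\alpha,\beta>0$ are arbitrary, so ferromagnets and spin glasses at any fixed temperature are included.

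Put $h(x)=\log p(x)-\log p(0)$. An estimator *learns $p$ to accuracy $\varepsilon$* if, for every patch $Q$, it returns a function within $\varepsilon$ of $h$ at all images supported in $Q$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

**Lemma 2.2 (From patches to the posterior mean).** *The values of $h$ on images supported in a patch determine $p$. An estimate of accuracy $\varepsilon$ yields the potentials of a density $\hat p$ with the following property. Put $\eta=2\cdot4^{(r+1)^2}N\varepsilon$. For every forward model and every observation, the ratio of the posteriors under $\hat p$ and $p$ lies in $[e^{-\eta},e^\eta]$. In particular, the posterior means differ by at most $(e^\eta-1)\max\mathbb A$ in each pixel.*

*Proof.* As in [21], put

$$V_B(x)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}h(x_{B'}).$$

Möbius inversion gives $h=\sum_BV_B$. If $B$ lies in no patch, then for each $Q$ some pixel of $B$ is outside $Q$. The terms coming from $\varphi_Q$ cancel in pairs, so $V_B=0$.

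At most $2^{(r+1)^2}N$ sets $B$ remain, and each $V_B$ has at most $2^{(r+1)^2}$ terms. Substituting the estimates gives $\hat h$ with $\|\hat h-h\|_\infty\le\eta/2$. Take $\hat p\propto e^{\hat h}$. Multiplying by a likelihood and normalizing proves the claim. ∎

The noise $\zeta$ is centered Gaussian and independent of $X$. Its covariance is known and may be singular or zero. Input and supervision noise may be correlated.

**Definition 2.3 (Ghosts and probes).** A *ghost* is a nonzero element of $\ker A$. A *probe* is an image $w=A^\top\lambda$, together with its coefficient vector $\lambda$. Its *noise level* is the standard deviation of $\langle\lambda,\zeta\rangle$. Its *size* is the maximum of the noise level and $\|w\|_1$.

Every scan thus provides $\langle w,X\rangle$ up to Gaussian noise. The next lemma combines a standard device for removing that noise [22] with the median-of-means estimator [23].

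**Lemma 2.4 (Estimating polynomials).** *Let $Z$ be a bounded random vector. Let $G,G'$ be centered Gaussian vectors with the same known covariance, independent of each other and of $Z$. Let $F$ be a real polynomial with $\mathbb E|F(Z+G+iG')|^2\le v$, where $v\ge1$. For $\tau\le1$, one can estimate $\mathbb EF(Z)$ to within $\tau$, with probability $1-\delta$, from $O(v\tau^{-2}\log(1/\delta))$ independent copies of $Z+G$.*

*Proof.* Since $\mathbb Ee^{\langle t,G+iG'\rangle}=1$ for all $t$, every nonconstant monomial of $G+iG'$ has mean zero. The real polynomial $F^*(y)=\mathbb EF(y+iG')$ therefore satisfies $\mathbb EF^*(Z+G)=\mathbb EF(Z)$. By Jensen's inequality, its second moment is at most $v$.

An average of $\lceil4v/\tau^2\rceil$ values is within $\tau$ of the mean with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ such averages. ∎

### 2.2 Identifiability

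**Theorem 2.5 (Local ghosts and identifiability).** *Let $\mathbb A=[0,1]$.*

*(a) If a ghost is supported in a patch, then for every $\beta>0$ two priors in $\mathcal C(r,\beta)$ have the same distribution of scans and different posterior means.*

*(b) Suppose that no ghost is supported in a patch, and that every patch is the zero set of a nonnegative probe. Then the distribution of $Y$ determines $p$ among all Markov priors of range $r$.*

*Proof.* (a) Let the ghost $v$ be supported in $Q$. Choose $\phi\in C_c^\infty((0,1)^Q)$ with integral one, and put

$$p_\pm(x)=1\pm t\,\partial_v\phi(x_Q).$$

For small $t>0$, both densities belong to $\mathcal C(r,\beta)$. Every function of $Ax$ is constant in the direction $v$, so integration by parts shows that $AX$ has the same distribution under both. Integration by parts also shows that the two means of $X$ differ by $2tv$. As $Y_I$ has the same distribution in both cases, the posterior means cannot agree almost surely.

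(b) Dividing characteristic functions recovers the distribution of $AX$. Let $w\ge0$ be a probe with zero set $Q$. The event $\langle w,X\rangle\le\eta$ has positive probability and is determined by $AX$. It places no restriction on $X_Q$, and it forces all other pixels to zero as $\eta\downarrow0$.

Since $p$ is positive and uniformly continuous, the conditional distribution of $X$ converges weakly to the distribution on $[0,1]^Q$ with density proportional to $e^h$. The image of this limit under $A$ is therefore known. Because $A$ is injective on $\mathbb R^Q$, so is the limit itself. Continuity and $h(0)=0$ give $h$ on $[0,1]^Q$, and Lemma 2.2 gives $p$. ∎

*Remark (Why a null space is harmless).* Translating $X$ by a ghost changes the range of the gray values, which is known. Redistributing probability along a ghost as in (a) creates an interaction across its whole support, which the Markov property forbids unless the ghost is small.

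### 2.3 Learning from finitely many scans

In this subsection $p\in\mathcal D(q,r,\alpha)$ and $\bar q=q-1$. The following condition concerns only the acquisition.

**Condition 2.6.** There are $L,\kappa\ge1$ with the following property. Every patch lies in a *core* $C\subseteq\Lambda$ with $|C|\le L$. There is a *collar* $D\subseteq\Lambda\setminus C$ containing all pixels outside $C$ within distance $r$ of $C$. There are probes $w$, $u$ and $t_c$, $c\in C$, such that:

- **(A1)** $w=0$ on $C$ and $w\ge1$ on $D$. Moreover, $\bar q\sum_{j\notin E}|w_j|\le1/4$ for some set $E$ with $|E|\le L$.
- **(A2)** $u\ge1$ on $C$, and $\bar q\sum_{j\notin C\cup D}|u_j|\le1/4$.
- **(A3)** $t_c=e_c$ on $C$.
- **(A4)** The probes $w$ and $u$ have size at most $L$, and each $t_c$ has size at most $\kappa$.

The probes $w$ and $u$ test whether the collar and the core are dark. They must be localized but need not resolve single pixels. The probes $t_c$ resolve the core but may extend across the whole image. A coarse input and a sharp supervision view divide the work in exactly this way.

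**Theorem 2.7 (Learning without invariance).** *Assume Condition 2.6 and put $d=\bar q\max|C|$. There is $M=M(q,r,\alpha,L)$ such that every $p\in\mathcal D(q,r,\alpha)$ is learned to accuracy $\varepsilon$, with probability $1-\delta$, from*

$$m=\left\lceil M\,\Gamma\,\kappa^{2d}\varepsilon^{-2}\log(N/\delta)\right\rceil \tag{2.1}$$

*scans. Here $\Gamma=1$ if all the probes $u,w$ are integer valued, or if they all have noise level zero. In general,*

$$\Gamma=(\kappa/\varepsilon)^{M\log\log(8\kappa/\varepsilon)}.$$

*Given the probes, the running time is polynomial in $N$, $m$ and the number of measurements.*

*Proof.* Fix a patch, its core and its collar. The letter $M$ denotes constants that depend only on $q,r,\alpha,L$.

**Step 1: Testing for darkness.** Define

$$g(x)=\sum_j\bigl(w_jx_j-\min\{0,\bar qw_j\}\bigr). \tag{2.2}$$

Every term is nonnegative, and $g(x)$ differs from $\langle w,x\rangle$ by a known constant. By (A1), $g$ does not depend on $x_C$, and $g\ge1$ unless $x_D=0$. If every pixel of $E$ takes a value that minimizes its term, then $g\le1/4$. Hence

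$$\mathbb P\bigl(g(X)\le1/4\bigr)\ge\alpha^L. \tag{2.3}$$

When $x_D=0$, (A2) gives $\langle u,x\rangle\le1/4$ if $x_C=0$, and $\langle u,x\rangle\ge3/4$ otherwise. Both $g(x)$ and $\langle u,x\rangle$ lie in $[-B,B]$, where $B=\bar qL$.

For $\eta\in(0,1/2)$, put $J=\lceil32B^2\log(1/\eta)\rceil$. For $z\in[-B,B]$, let $P(z)$ be the probability that a binomial variable with $J$ trials and success probability $(B+z)/(2B)$ is at most $J(B+1/2)/(2B)$. This is a polynomial of degree at most $J$ with values in $[0,1]$ on $[-B,B]$. Hoeffding's inequality gives

$$P\ge1-\eta\ \text{ on }[-B,1/4],\qquad P\le\eta\ \text{ on }[3/4,B].$$

The binomial theorem gives $|P(z)|\le(1+|z|)^J$ for complex $z$.

If $u$ and $w$ are integer valued, we instead let $P$ interpolate $\mathbf 1\{z\le0\}$ at the integers of $[-B,B]$. Its degree and coefficients are then bounded by $M$, and what follows holds with $\eta=0$.

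Define $\psi(x)=\mathbf 1\{x_D=0\}P(g(x))$. This function does not depend on $x_C$. For all images $x$,

$$|P(g(x))-\psi(x)|\le\eta,\qquad
\bigl|P(g(x))P(\langle u,x\rangle)-\psi(x)\mathbf 1\{x_C=0\}\bigr|\le\eta. \tag{2.4}$$

By (2.3),

$$\mathbb E\bigl[\psi(X)\mathbf 1\{X_C=0\}\bigr]\ge\alpha^{2L}/2. \tag{2.5}$$

**Step 2: An exact moment identity.** Put $T(x)=(\langle t_c,x\rangle)_{c\in C}$, and $\rho(a)=e^{h(a)}$ for $a\in\mathbb A^C$. Then $\alpha^L\le\rho\le\alpha^{-L}$.

Every patch that meets $C$ is contained in $C\cup D$. If $x$ vanishes on $C\cup D$, the Markov property and (A3) therefore give

$$p(x+a)=\rho(a)p(x),\qquad T(x+a)=T(x)+a.$$

For multi-indices $k\in\{0,\dots,\bar q\}^C$, define

$$U_k=\mathbb E\bigl[\psi\,(T/\kappa)^k\bigr],\qquad
V_k=\mathbb E\bigl[\psi\,\mathbf 1\{X_C=0\}(T/\kappa)^k\bigr],\qquad
\mu_k=\sum_{a\in\mathbb A^C}\rho(a)(a/\kappa)^k.$$

Summing first over the values of the core yields

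$$U_k=\sum_{l\le k}\binom kl\,V_{k-l}\,\mu_l. \tag{2.6}$$

This is a triangular system for $\mu$ with at most $q^L$ unknowns. Its coefficients and its solution are bounded by $M$. Its diagonal entries equal $V_0$, which is bounded below by (2.5). Thus errors of at most $\tau\le1/M$ in $U$ and $V$ cause errors of at most $M\tau$ in $\mu$.

The numbers $\kappa^{|k|}\mu_k$ are the image of $\rho$ under a tensor power of the Vandermonde matrix with nodes $0,\dots,\bar q$. Inverting it recovers $\rho$ with error at most $M\kappa^d\tau$. Since $\rho\ge\alpha^L$, taking

$$\tau=\varepsilon/(M\kappa^d)$$

with $M$ large enough gives $h=\log\rho$ to within $\varepsilon$.

**Step 3: Estimating the moments.** We have $|(T/\kappa)^k|\le\bar q^{\,d}$. Outside the integer case, choose $\eta=\tau/(2\bar q^{\,d})$. By (2.4), $U_k$ and $V_k$ are within $\tau/2$ of the expectations of

$$P(g)(T/\kappa)^k\qquad\text{and}\qquad P(g)P(\langle u,X\rangle)(T/\kappa)^k.$$

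These are polynomials in $Z=(g(X),\langle u,X\rangle,T(X)/\kappa)$. By (A4), the dimension of $Z$, its norm and the covariance of the noise with which it is observed are all bounded by $M$. We may therefore apply Lemma 2.4.

In the integer case, $v\le M$. If $u$ and $w$ have noise level zero, the factors involving $P$ are evaluated at their exact arguments and lie in $[0,1]$, so again $v\le M$. In general, Gaussian moment bounds give

$$v\le\mathbb E\bigl(M+|G|+|G'|\bigr)^{2(2J+d)}\le(MJ)^{MJ}.$$

Since $J\le M\log(8\kappa/\varepsilon)$, this is at most $\Gamma$ after enlarging $M$.

There are at most $2q^LN$ expectations to estimate, and the same scans serve for all of them. A union bound gives (2.1). The computation consists of evaluating the probes, evaluating polynomials in a bounded number of variables, and solving linear systems of bounded size. ∎

The proof uses no information on the exterior of the collar. Its correlations affect $U$ and $V$, but they cancel from the solution of (2.6).

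Now let $b$ divide $n$. We call the input *binned* if $A_I$ returns the sums over disjoint $b\times b$ blocks that tile $\Lambda$, each with noise level at most $\sigma$. Put $\ell=b\lceil r/b\rceil+b$ and assume $n\ge\ell$.

**Corollary 2.8 (Supervision of a binned input).** *Let the input be binned. Suppose that for every $\ell\times\ell$ square $C\subseteq\Lambda$ and every $c\in C$, some probe of size at most $\kappa$ equals $e_c$ on $C$. Then every $p\in\mathcal D(q,r,\alpha)$ is learned to accuracy $\varepsilon$, with probability $1-\delta$, from*

$$M\kappa^{2(q-1)\ell^2}\varepsilon^{-2}\log(N/\delta)$$

*scans, where $M=M(q,r,\alpha,b,\sigma)$.*

*Proof.* Every patch lies in an $\ell\times\ell$ square $C$ made of blocks. Let $D$ be the union of the other blocks within distance $r$ of $C$. Take $u=\mathbf 1_C$, $w=\mathbf 1_D$ and $E=D$. These probes are integer valued and satisfy Condition 2.6. ∎

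Here are two examples, each with noise level at most $\sigma$ per supervision measurement.

- Let $A_S$ sum the image over each residue class of pixels modulo $\ell$. This supervision consists of only $\ell^2$ numbers, and $\kappa\le\max\{N,\sigma\}$. Taking $\varepsilon$ of order $\eta/N$ in Lemma 2.2 gives the posterior mean to within $\eta$ in every pixel, from $\operatorname{poly}(N)\eta^{-2}$ scans.
- Let $A_S$ fold the image $R$ times, adding pixels spaced $n/R\ge\ell$ apart, as in equispaced Fourier undersampling. Then $\kappa\le\max\{R,\sigma\}$, and $O(\varepsilon^{-2}\log N)$ scans suffice for fixed $R$ and $\delta$.

For $b\ge2$ the supervision cannot be dropped. If the pixels are independent, exchanging the distributions of two pixels in one block leaves the distribution of $Y_I$ unchanged.

### 2.4 Learning without supervision

Many input operators can play both roles in Condition 2.6. Consider a family of acquisitions indexed by $n$.

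**Definition 2.9 (Local solvability).** The family is *locally solvable* if for every $k$ there are $L_k$ and $n_k$ with the following property. For $n\ge n_k$, every $W\subseteq\Lambda$ of diameter at most $k$ and every $c\in W$ admit a probe $t_c^W$ of noise level at most $L_k$ such that

$$t_c^W=e_c\ \text{ on }W,\qquad \sum_j(1+|j-c|)\,|t_c^W(j)|\le L_k.$$

No bound is imposed on the growth of $L_k$, and the null space may have dimension proportional to $N$.

**Theorem 2.10 (Logarithmically many scans).** *Let the family be locally solvable.*

*(a) For all $q,r,\alpha$ there are $M,n_0$ such that, for $n\ge n_0$, every $p\in\mathcal D(q,r,\alpha)$ is learned to accuracy $\varepsilon$, with probability $1-\delta$, from*

$$M\varepsilon^{-M\log\log(8/\varepsilon)}\log(N/\delta)$$

*scans. Without noise, $M\varepsilon^{-2}\log(N/\delta)$ scans suffice.*

*(b) For all $r,\beta,\varepsilon$ there are $M,n_0$ such that, for $n\ge n_0$, every $p\in\mathcal C(r,\beta)$ is learned to accuracy $\varepsilon$, with probability $1-\delta$, from $M\log(N/\delta)$ scans.*

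*Proof.* For a patch $Q$ and a radius $R\ge r$, let $D$ consist of the pixels outside $Q$ within distance $R$ of $Q$. Put

$$t_c=t_c^Q,\qquad w=\sum_{c\in D}t_c^{Q\cup D}.$$

Then $w=0$ on $Q$, $w=1$ on $D$, and

$$\sum_{j\notin Q\cup D}|t_c(j)|\le L_r/R. \tag{2.7}$$

The size of $w$ is bounded independently of $n$. The weighted bound in Definition 2.9 also shows that the $\ell^1$ mass of $w$ is arbitrarily small outside a set whose cardinality is bounded independently of $n$.

(a) Take $C=Q$, $u=\sum_{c\in Q}t_c$ and $R=\max\{r,\lceil4\bar q|Q|L_r\rceil\}$. Condition 2.6 holds with $L$ and $\kappa$ independent of $n$. Apply Theorem 2.7.

(b) Put $k=(r+1)^2$. Choose $\omega>0$ such that $1/\omega$ is an integer and $k\beta\omega\le\varepsilon/8$. Let $\eta\in(0,1)$, to be fixed below, and take $R=\max\{r,\lceil L_r/\eta\rceil\}$. Define $g$ by (2.2) with $\bar q$ replaced by one, and put

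$$\psi=(1-g/\eta)_+,\qquad T(x)=(\langle t_c,x\rangle)_{c\in Q}.$$

We first bound $\mathbb E\psi$ from below. Let $L'\ge1$ bound $\|w\|_1$, and choose a set $E$ of bounded cardinality with $\sum_{j\notin E}|w_j|\le\eta/4$. If every pixel of $E$ lies within $\eta/(4L')$ of an endpoint minimizing its term, then $g\le\eta/2$. All single-pixel conditional densities are at least $e^{-\beta}$, so

$$\mathbb E\psi\ge\tfrac12\bigl(e^{-\beta}\eta/(4L')\bigr)^{|E|}\ge c_0>0,$$

with $c_0$ independent of $n$, $Q$ and $p$.

Where $\psi>0$, we have $\sum_{j\in D}x_j\le\eta$. By (2.7), this implies $\|T(x)-x_Q\|_\infty\le(L_r+1)\eta$. By the Lipschitz and Markov properties, it also implies that the conditional density of $X_Q$, given all other pixels, is within a factor $e^{\pm2\beta\eta}$ of the density $\pi\propto e^h$ on $[0,1]^Q$.

For $a$ in the grid $\{0,\omega,\dots,1\}^Q$, put $\phi_a(z)=(1-\|z-a\|_\infty/\omega)_+$. Since $\psi$ does not depend on $x_Q$,

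$$\left|\frac{\mathbb E[\psi\,\phi_a(T)]}{\mathbb E\psi}-\int\phi_a\pi\right|
\le\frac{(L_r+1)\eta}{\omega}+e^{2\beta\eta}-1. \tag{2.8}$$

Here and below, integrals are over $[0,1]^Q$. We have $\int\phi_a\pi\ge c_1:=\frac12e^{-k\beta}(\omega/2)^k$. Fix $\eta$ so that the right side of (2.8) is at most $c_1\varepsilon/100$.

The functions $\psi$ and $\psi\phi_a(T)$ are continuous functions of $(g,T)$ on a compact box that does not depend on $n$ or $Q$. Approximate them uniformly by polynomials. By Lemma 2.4 and a union bound, $M\log(N/\delta)$ scans give all their expectations, for all patches, to within $c_0c_1\varepsilon/100$. This gives $\int\phi_a\pi$ within a factor $e^{\pm\varepsilon/8}$.

Dividing by $\int\phi_a$ gives $\pi(a)$ within a factor $e^{\pm\varepsilon/4}$, by the choice of $\omega$. Hence $h(a)=\log\pi(a)-\log\pi(0)$ is known to within $\varepsilon/2$ on the grid. Using the nearest grid point elsewhere adds at most $\varepsilon/8$. ∎

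*Remark (The posterior mean).* In (a), $n_0$ does not depend on $\varepsilon$. Lemma 2.2 therefore gives the posterior mean uniformly to within $1/N$ from $N^{O(\log\log N)}$ scans, and from polynomially many if there is no noise.

In (b) we cannot take $\varepsilon$ of order $1/N$, so we obtain no such uniform statement. There is, however, a per-pixel bound if $-\log p$ is $\lambda$-strongly convex and the input noise is nondegenerate. The posterior $\nu$ is then $\lambda$-strongly log-concave, so $W_2^2(\nu',\nu)\le(2/\lambda)\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$ [24]. By Lemma 2.2, the excess mean squared error per pixel is at most $4^{(r+1)^2+1}\varepsilon/\lambda$.

We call an operator *periodic* if its rows are the translates, by a lattice $s\mathbb Z^2$, of finitely many kernels $a$ with $\sum_j(1+|j|)|a(j)|<\infty$. For an image on $\Lambda$, extended by zero, we measure all translates centered within distance $n$ of $\Lambda$. The noise is independent with fixed variance.

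**Corollary 2.11 (Periodic operators).** *Let $\mathbb A=[0,1]$. If a periodic operator has no finitely supported ghost on $\mathbb Z^2$, then Theorem 2.10(b) applies for every range. If it has one, then for all sufficiently large $r$ and $n$ the posterior mean is not identifiable in $\mathcal C(r,\beta)$.*

*Proof.* In the first case, the restrictions of the rows to any finite set $W$ span $\mathbb R^W$. A finite combination of rows therefore equals $e_c$ on $W$. For each diameter, periodicity leaves finitely many pairs $(W,c)$ to consider, which proves local solvability. The second case follows from Theorem 2.5(a). ∎

For example, Gaussian blur followed by decimation by any factor $s$ has no finitely supported ghost. After positive factors are removed, its equations read $\sum_jv'_je^{c\,m\cdot j}=0$ for all $m\in\mathbb Z^2$, with some $c>0$ and a rescaled ghost $v'$. Distinct exponentials are linearly independent, so $v'=0$.

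### 2.5 Summary of the method

For finitely many gray values, training treats each patch separately:

1. Evaluate the probes $w$, $u$ and $t_c$ on every scan.
2. Estimate the moments $U_k$ and $V_k$ by Lemma 2.4.
3. Solve (2.6) and invert the Vandermonde matrix to obtain $h$.

Lemma 2.2 assembles the results into a prior $\hat p$. The reconstruction is the posterior mean under $\hat p$. The same prior serves for posterior sampling and for forward operators that were not used in training.

## 3 Computed Tomography

We apply the results to three acquisition designs.

### 3.1 A bounded number of views

A *lattice view* in a primitive direction $\omega\in\mathbb Z^2$ records the sums of the image along all lattice lines parallel to $\omega$. For pairwise nonparallel directions $\omega_1,\dots,\omega_K$, define

$$s_*=\max\Bigl\{\sum_k|\omega_{k,1}|,\ \sum_k|\omega_{k,2}|\Bigr\}.$$

Katz's criterion [25, 26] states that a ghost supported in an $s\times s$ square exists if and only if $s>s_*$. Recovering an arbitrary image therefore requires $s_*\ge n$. For recovering a Markov prior, the image size drops out.

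**Corollary 3.1 (Sharp threshold).** *Let $\mathbb A=[0,1]$, and let $A$ consist of lattice views that include both axes. The distribution of scans determines every Markov prior of range $r$ if and only if $s_*>r$. The same criterion holds for determining the posterior mean.*

*Proof.* For a patch $Q$, add the row sums of all rows that miss $Q$ and the column sums of all columns that miss $Q$. This is a nonnegative probe with zero set $Q$. Apply Theorem 2.5 and Katz's criterion with $s=r+1$. ∎

Any $r+2$ views including both axes suffice. For $r=1$, rows, columns and one diagonal determine the prior at every image size, whereas rows and columns alone do not.

*Remark (Photon counts).* The corollary also holds for conditionally independent Poisson counts with means $\lambda e^{-\mu(Ax)_i}$, for known $\lambda,\mu>0$. The factorial moments of the counts are the moments of this bounded vector of means. They determine the distribution of $AX$, which is all that the proof uses.

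### 3.2 A coarse scan with sharp supervision

Let the input be binned, and let $A_S$ consist of a fixed set of lattice views with noise level at most $\sigma n$ per line.

**Theorem 3.2 (Polynomial sample complexity).**

*(a) If $s_*\ge\ell$, then every $p\in\mathcal D(q,r,\alpha)$ is learned to accuracy $\varepsilon$, with probability $1-\delta$ and in polynomial time, from*

$$MN^{(q-1)\ell^2}\varepsilon^{-2}\log(N/\delta)$$

*scans, with $M$ independent of $N,\varepsilon,\delta$. The single view $(\ell,1)$ suffices.*

*(b) Let $b$ be even, $\alpha\le1/(3q)$ and $\nu=(r+1)\lfloor(r+1)/2\rfloor$. For any fixed set of lattice views there are $c,\varepsilon_0>0$ with the following property for large $n$. An estimator that learns every $p\in\mathcal D(q,r,\alpha)$ to accuracy $\varepsilon_0$ with probability $3/4$ needs at least $cN^{(q-1)\nu/4}$ scans, even without noise.*

For $b=2$, both exponents have order $qr^2$.

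*Proof.* (a) By Katz's criterion, the views are injective on an $\ell\times\ell$ square. Fix a left inverse and translate it to every position. It uses a bounded number of lines, with bounded coefficients, and each line has at most $n$ pixels. Corollary 2.8 applies with $\kappa=O(n)$.

(b) Choose a patch $Q$ near the center whose first pixel is the first pixel of a block. It contains $\nu$ disjoint horizontal pairs $(j_i,j_i')$, each within one block. Put $u_i=e_{j_i}-e_{j_i'}$ and

$$f(x,y)=\mathbf 1\{x+y=\bar q\}(-1)^x\binom{\bar q}{x}2^{-\bar q}.$$

Let $p_0$ be uniform, and let

$$p_1(x)=p_0(x)\Bigl(1+\tfrac12\prod_{i=1}^\nu f(x_{j_i},x_{j_i'})\Bigr).$$

Both priors belong to $\mathcal D(q,r,1/(3q))$. Their functions $h$ differ by $\log(1+2^{-1-\bar q\nu})$ at an image supported in $Q$. Let $\varepsilon_0$ be one third of this number.

Write $\Delta_z$ for the difference between a measure and its translate by $z$. Let $X'$ be a uniform image with the $2\nu$ paired pixels set to zero. Up to a constant factor and a translation, the difference between the two distributions of $AX$ is

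$$\Delta_{Au_1}^{\bar q}\cdots\Delta_{Au_\nu}^{\bar q}\operatorname{Law}(AX'). \tag{3.1}$$

We show that $\operatorname{Law}(AX')$ is smooth in each direction $Au_i$.

Choose integers $c_k$, divisible by $b(r+1)$, such that the $2^K$ sums $z_H=\sum_{k\in H}c_k\omega_k$, $H\subseteq\{1,\dots,K\}$, are distinct. For integers $1\le t\le cn$, with $c$ small enough that all translates stay in $\Lambda$, put

$$u_{i,t}=-\sum_{H\ne\emptyset}(-1)^{|H|}u_i(\,\cdot-tz_H).$$

The image $u_i-u_{i,t}$ has zero line sums, by pairing $H$ with $H\cup\{k\}$. It also has zero block sums. Hence $Au_{i,t}=Au_i$.

The patches $Q+tz_H$ are equal or disjoint. For a given $t$, the equation $tz_H=t'z_{H'}$ with nonempty $H,H'$ has at most $4^K$ solutions $t'$. We can therefore retain at least $c'n$ values of $t$ for which all supports of the $u_{i,t}$ are disjoint from each other and from $Q$. The entries of $u_{i,t}$ lie in $\{0,\pm1\}$.

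Call $(i,t)$ *active* if, on the support of $u_{i,t}$, the image $X'$ equals the positive part or the negative part of $u_{i,t}$. These events are independent and have a fixed positive probability. Condition on which pairs are active and on all pixels outside their supports. Then

$$AX'=\text{constant}+\sum_iB_i\,Au_i,$$

where the $B_i\sim\operatorname{Bin}(n_i,1/2)$ are independent and $n_i$ counts the active pairs $(i,t)$.

By unimodality, $\|\Delta_1\operatorname{Bin}(k,1/2)\|_1\le2/\sqrt{k+1}$. Splitting a binomial distribution into $\bar q$ convolution factors gives

$$\|\Delta_1^{\bar q}\operatorname{Bin}(n_i,1/2)\|_1\le M(n_i+1)^{-\bar q/2}.$$

By Chernoff's bound, every $n_i$ is of order $n$ except with exponentially small probability. Thus (3.1) has total variation $O(n^{-\bar q\nu/2})$.

For $m$ scans, the total variation distance is $O(mn^{-\bar q\nu/2})$. An estimator with the stated guarantee distinguishes $p_0$ from $p_1$, which requires a distance of at least $1/2$. Noise cannot increase the distance. ∎

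### 3.3 Sparse-view and limited-angle scans

We now use the Radon transform of $\sum_jx_j\chi(\cdot-j)$, where $\chi$ is the indicator of the unit square centered at the origin. Fix $\gamma\in(0,1]$ and a nonempty open interval $\Theta\subseteq(0,\pi)$. Let $K\ge\gamma n$, $\theta_k=k\pi/K$ and $\omega_\theta=(\cos\theta,\sin\theta)$.

Each view is recorded on a detector of width $4n$ with white noise of intensity at most $\sigma^2K$. At this scaling, the noise per pixel in a filtered backprojection is of constant order. By the Fourier slice theorem, the Fourier coefficients of the views are

$$Y_{k,l}=\frac{\hat\chi(\xi_{k,l})}{\sqrt{4n}}\sum_jx_je^{i\xi_{k,l}\cdot j}+\zeta_{k,l},
\qquad \xi_{k,l}=\tau_l\omega_{\theta_k},\quad \tau_l=\frac{\pi l}{2n}, \tag{3.2}$$

with independent noise of variance at most $\sigma^2K$. We assume only that the coefficients with $\theta_k\in\Theta$ and $0<\tau_l<\gamma/2$ are available. For $K=\lceil\gamma n\rceil$ there are $O(\gamma^2N)$ of them, an arbitrarily small fraction of the number of pixels. The acquisition may thus be sparse-view, limited-angle and of low detector resolution at once.

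**Theorem 3.3 (No supervision is needed).** *For fixed $\gamma,\Theta,\sigma$, the acquisition (3.2) is locally solvable. Both parts of Theorem 2.10 therefore hold with $A=A_I$.*

*Proof.* Fix a diameter $k_0$, and a ball $\Omega$ whose closure lies in the sector $\{\tau\omega_\theta:0<\tau<\gamma/2,\ \theta\in\Theta\}$. A trigonometric polynomial that vanishes on $\Omega$ is zero. By finite-dimensional duality, there is a complex-valued $f\in C_c^\infty(\Omega)$ such that the Schwartz function

$$G(z)=\int f(\xi)e^{i\xi\cdot z}\,d\xi$$

equals $e_0$ on $\{-k_0,\dots,k_0\}^2$.

The function $\hat\chi$ is bounded away from zero on $\Omega$. For $c\in\Lambda$, combine the data with the coefficients

$$\lambda_{k,l}=\sqrt{4n}\,\frac{\pi}{K}\,\frac{\pi}{2n}\,
\frac{\tau_lf(\xi_{k,l})}{\hat\chi(\xi_{k,l})}\,e^{-i\xi_{k,l}\cdot c}.$$

There are $O(Kn)$ nonzero coefficients, each of squared modulus $O(K^{-2}n^{-1})$. The noise variance is therefore $O(\sigma^2)$. The resulting complex probe is

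$$\tilde t_c(j)=\frac{\pi}{K}\,\frac{\pi}{2n}\sum_{k,l}\tau_lf(\xi_{k,l})e^{i\xi_{k,l}\cdot(j-c)},$$

a Riemann sum for $G(j-c)$ in polar coordinates.

Put $z=j-c$, so that $\|z\|_2\le\sqrt2n$. By Poisson summation, the error is the sum over $(l',k')\in\mathbb Z^2\setminus\{0\}$ of

$$\int_\Theta\int_0^{\gamma/2}\tau f(\tau\omega_\theta)
\exp\bigl(i[\tau z\cdot\omega_\theta-4nl'\tau-2Kk'\theta]\bigr)\,d\tau\,d\theta.$$

If $l'\ne0$, the $\tau$-derivative of the phase has modulus at least $2n|l'|$. If $k'\ne0$, its $\theta$-derivative has modulus at least $K|k'|$, because $\tau\|z\|_2\le K$. All higher derivatives of the phase are $O(n)$, and the amplitude is smooth and compactly supported.

Five integrations by parts bound each integral by $O((n\max\{|l'|,|k'|\})^{-5})$. Summing gives $|\tilde t_c(j)-G(j-c)|=O(n^{-5})$, and hence

$$\sum_{j\in\Lambda}(1+|j-c|)\,|\tilde t_c(j)-G(j-c)|=O(n^{-2}),$$

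uniformly in $c$.

Take real parts. These are probes with bounded noise level and bounded weighted norm. For any $W$ of diameter at most $k_0$, the matrix $(\operatorname{Re}\tilde t_c(c'))_{c,c'\in W}$ tends to the identity, uniformly in $W$. For large $n$ its inverse is bounded. Combining the probes with this inverse gives the probes $t_c^W$ of Definition 2.9. ∎

### 3.4 Scope of the results

The constants depend on the probability of a frozen neighbourhood and on the conditioning of the probes. They grow at least exponentially with the patch area and are far too large for the estimators to be used as stated. We report no experiments. The running-time bounds refer to learning the potentials. Evaluating a posterior mean for a given Markov prior is a separate problem that can be computationally hard.

The results do not contain those of [6]. That work allows any invariant distribution and unknown conditionally centered supervision noise. We require a Markov prior with full support on a known set of gray values, and a known noise model. In return, we need no invariance, we recover the null-space component, and a binned input needs only a bounded supervision set.

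The lower bound in Theorem 3.2 concerns the prior. It does not exclude a smaller exponent for learning only the posterior mean. Theorem 3.3 uses the low detector frequencies without aliasing, so it does not cover every discretization of the detector.

## 4 Conclusion

For the Markov priors and acquisitions studied here, the size of the null space does not limit what can be learned. The obstruction is a null vector small enough to fit inside an interaction. For lattice views containing both axes, this gives a sharp identifiability threshold that is independent of the image size. For finitely many gray values, a coarse input that isolates patches and a small supervision set that resolves them give polynomial-time learning at any temperature. Sparse-view scans with a fixed undersampling factor do both jobs themselves.

We do not know whether a bounded number of views gives polynomial sample complexity without the coarse scan, or whether the factor $\log\log N$ in the exponent for noisy sparse-view data can be removed. It is also open whether a practical training loss attains these guarantees with moderate constants.
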